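# The sceptical Bayes factor as an e-value for replication success

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sceptical Bayes factor is read on the scale of an ordinary Bayes factor, although its prior is fitted to the original study and its level is optimised after the replication has been seen. We ask whether this overstates the evidence, and show that it does not. Its reciprocal has expectation at most one if either study has no effect, without any model for the other study. It is therefore an e-value for replicability, and the constant one is sharp. One reason is that no replication can convince a sceptic whose prior variance exceeds 4.87 times the variance of the original estimate. For vector-valued effects we determine the worst-case expectation exactly: the e-value property holds in two dimensions and fails from three onwards. We also prove that the Edwards–Lindman–Savage bound links the sceptical Bayes factor to the sceptical $p$-value, which yields explicit type I error control.

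## 1 Introduction

Replication projects routinely summarise an original study and its replication by a measure of replication success. Such a measure is useful only if its scale can be trusted. For a Bayes factor with a point null and a prior fixed in advance, this trust rests on an identity: its reciprocal has expectation one under the null. Evidence at level $\gamma$ then arises under the null with probability at most $\gamma$ (Royall, 2000). Non-negative statistics with null expectation at most one are called *e-values* (Vovk and Wang, 2021; Grünwald et al., 2024). The property can be lost when the prior is fitted to the data. For the minimum Bayes factor (Edwards et al., 1963) the expectation is infinite.

Building on Held (2020a), Pawel and Held (2022) introduced the *sceptical Bayes factor* $\mathrm{BF_S}$. A sceptical prior is tuned so that the original data give a Bayes factor of $\gamma$. The replication must then favour an advocate of the original finding over this sceptic by the same factor, and the smallest $\gamma$ for which it does so is reported. This involves the same search over priors that spoils the minimum Bayes factor, and for some data the two quantities coincide.

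Our aim is to find out how much evidence this search can produce when an effect is absent from one of the studies. We obtain the exact worst case. For scalar effects it is the same as for a genuine Bayes factor, so no correction is needed.

The closest earlier work concerns error rates and limits. Pawel and Held (2022) computed the global type I error rate of $\mathrm{BF_S}$ numerically and noted that the original minimum Bayes factor bounds it from below. Pawel et al. (2023) used it for sample size planning. Ly and Wagenmakers (2022) and Consonni and Egidi (2025) showed that the evidence against a fixed normal sceptic has a finite limit as the replication grows, which is the starting point of our Section 2.1. Micheloud et al. (2023) developed type I error control for the sceptical $p$-value. We know of no corresponding guarantee for the expected evidence reported by $\mathrm{BF_S}$.

Section 2 establishes the e-value property. Section 3 compares $\mathrm{BF_S}$ with other methods and derives error bounds. Section 4 treats multivariate effects, Section 5 revisits the Social Sciences Replication Project, and Section 6 discusses limitations. Proofs are in the appendices.

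### Notation and assumptions

Let $\hat\theta_o,\hat\theta_r\in\mathbb R^k$ be the original and replication estimates of effects $\theta_o,\theta_r$. Their covariance matrices $\Sigma$ and $\Sigma/c$ are known, with variance ratio $c>0$. The method of Pawel and Held (2022) has $k=1$, and $k>1$ is the $g$-prior extension suggested in their discussion. Put
$$z_o=\Sigma^{-1/2}\hat\theta_o,\qquad z_r=\sqrt c\,\Sigma^{-1/2}\hat\theta_r,\qquad s=\|z_o\|^2/k,\qquad w=\|z_r\|^2/k .$$

The sceptical prior is $\mathrm N(0,g\Sigma)$ and the advocacy prior is $\mathrm N(\hat\theta_o,\Sigma)$. They predict $z_r$ by $P_g=\mathrm N(0,(1+cg)I)$ and $P_{\mathrm A}=\mathrm N(\sqrt c\,z_o,(1+c)I)$, with densities $f_g$ and $f_{\mathrm A}$. The two Bayes factors of the procedure are
$$\mathrm{BF}_{0:\mathrm S}=e^{-ka(g)/2},\qquad a(g)=\frac{sg}{1+g}-\log(1+g),\tag{1}$$
$$\mathrm{BF}_{\mathrm S:\mathrm A}=\frac{f_g(z_r)}{f_{\mathrm A}(z_r)}=e^{-kb(g)/2},\qquad b(g)=\log\frac{1+cg}{1+c}+\frac{w}{1+cg}-\frac{\|z_r-\sqrt c\,z_o\|^2}{k(1+c)}.\tag{2}$$
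For $s>1$ the function $a$ increases on $[0,s-1]$, and $g=s-1$ gives the minimum Bayes factor $\mathrm{minBF}_o$.

We call the sceptic $g$ *convinced* if $0<g\le s-1$ and $b(g)\ge a(g)$. If $G$ is the largest convinced $g$, then
$$\mathrm{BF_S}=e^{-ka(G)/2}.$$
If no sceptic is convinced, we set $\mathrm{BF_S}=\inf\emptyset=\infty$, so that $1/\mathrm{BF_S}=0$. Replication success at level $\gamma$ implies $\mathrm{BF_S}\le\gamma$.

## 2 Calibration of the sceptical Bayes factor

A claim of replicability is false if either study has no effect. We consider two classes of joint distributions for $(z_o,c,z_r)$.

* **(O) Null original study.** Here $z_o\sim\mathrm N(0,I)$, while $(c,z_r)$ is arbitrary and may depend on $z_o$ in any way.
* **(R) Null replication study.** Here $z_r\mid z_o,c\sim\mathrm N(0,I)$, while $(z_o,c)$ is arbitrary.

Together they contain the usual union null hypothesis for independent studies (Micheloud et al., 2023). Class (O) also allows a replication that is steered towards the published result. Class (R) allows a selected or fabricated original study. Box 1 summarises the scalar case.

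> 1. **Original study:** no replication can convince a sceptic with $g\ge4.87$. Under (O) this gives $\mathsf E(1/\mathrm{BF_S})<3/4$.
> 2. **Replication study:** under (R) we have $\mathsf E(1/\mathrm{BF_S})\le1$, and the constant cannot be lowered.
>
> → The statistic $1/\mathrm{BF_S}$ is an e-value for the hypothesis that at least one study is null.
>
> *Box 1: Calibration for a scalar effect.*

### 2.1 Data from the original study

We first ask which sceptics can be convinced at all. A sceptic with large $g$ has conceded much to the original study and must be beaten by a correspondingly large factor. Yet the same sceptic predicts large effects almost as well as the advocate. At some point success becomes impossible. For $g>1+\sqrt2$ define
$$\psi(g)=\frac{(g^2-1)\log(g^2+g)}{g^2-2g-1}.$$

**Result 1** (Appendix B). *The equation $\psi(g)=1+g$ has a unique solution $g^*\in(4.86,4.87)$, and $\psi$ decreases from $\infty$ to $1+g^*$ on $(1+\sqrt2,g^*]$. Every convinced sceptic has $g<g^*$. For fixed $z_o$ with $s>1$, the supremum of $G$ over all $(c,z_r)$ is*
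$$\bar g(s)=\begin{cases}s-1&\text{if } s\le1+g^*,\\ \psi^{-1}(s)&\text{if } s>1+g^*,\end{cases}\tag{3}$$
*with the inverse taken on that interval. The infimum of $\mathrm{BF_S}$ is therefore (1) evaluated at $\bar g(s)$.*

For $k=1$, the known bound $\mathrm{BF_S}\ge\mathrm{minBF}_o$ is thus sharp only up to $|z_o|=\sqrt{1+g^*}\approx2.42$, see Table 1. As $s\to\infty$ we have $\bar g\to1+\sqrt2$ and $\bar g/(1+\bar g)\to1/\sqrt2$. Even the most favourable replication then confirms only about 71% of the original evidence on the log scale.

| $\lvert z_o\rvert$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\bar g$ | 3 | 3.11 | 2.71 | 2.58 |
| $\mathrm{minBF}_o$ | 1/2.2 | 1/18 | 1/450 | 1/33000 |
| $\inf\mathrm{BF_S}$ | 1/2.2 | 1/15 | 1/180 | 1/4300 |

*Table 1: The best sceptical Bayes factor over all possible replications ($k=1$).*

This ceiling limits the cost of searching over priors. Under (O), $s$ has the density $h_k$ of $\chi^2_k/k$. Write
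$$\kappa_k(u)=u\,h_k(u)=\frac{(ku/2)^{k/2}e^{-ku/2}}{\Gamma(k/2)},$$
which is largest at $u=1$. Then $e^{ka(g)/2}h_k(s)=\kappa_k\{s/(1+g)\}/s$. At $g=s-1$ this equals $\kappa_k(1)/s$, which is why $1/\mathrm{minBF}_o$ has infinite expectation. Result 1 gives instead
$$\mathsf E(1/\mathrm{BF_S})\le K_k:=\int_1^\infty\kappa_k\!\left(\frac{s}{1+\bar g(s)}\right)\frac{ds}{s}.\tag{4}$$
This is an integrated maximised likelihood of the kind introduced by Shtarkov (1987). Replacing $\bar g(s)$ by $\min\{s-1,m\}$ turns the integral into
$$I_k(m)=\kappa_k(1)\log(1+m)+\Pr(\chi^2_k>k).\tag{5}$$
Hence $K_k\le I_k(g^*)$, and in particular $K_1\le I_1(4.87)<0.746$.

### 2.2 Data from the replication study

We now fix $z_o$ and $c$. The replication Bayes factor $\mathrm{BF_R}=f_0(z_r)/f_{\mathrm A}(z_r)$ of Verhagen and Wagenmakers (2014) is a likelihood ratio, so the inequality $\mathrm{BF_S}\ge\mathrm{BF_R}$ would settle case (R). However, this inequality is false. For $k=1$, $z_o=1.49$ and $z_r=c=1$, we have $\mathrm{BF_S}=0.81$ and $\mathrm{BF_R}=0.91$. The convinced sceptics do not even form an interval here, since $g=1.22$ is convinced and $g=0.6$ is not.

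Nevertheless, the corresponding inequality for the reciprocals holds on average over every success region.

**Result 2** (Appendix C). *For all $k$, $z_o$, $c$ and $\gamma\in(0,1]$,*
$$\int_{\{\mathrm{BF_S}\le\gamma\}}\frac{1}{\mathrm{BF_S}}\,dP_0\ \le\ P_{\mathrm A}(\mathrm{BF_S}\le\gamma).\tag{6}$$

A genuine Bayes factor satisfies (6) with equality (Bayarri et al., 2016). The sceptical Bayes factor can thus deviate from this identity only in the conservative direction. The choice $\gamma=1$ gives $\mathsf E(1/\mathrm{BF_S})\le1$ under (R).

### 2.3 The worst-case expectation

Neither of the two bounds can be improved.

**Result 3** (Appendix D). *In every dimension, the supremum of $\mathsf E(1/\mathrm{BF_S})$ is $K_k$ over (O) and $1$ over (R). The latter value is already approached by independent normal studies. In particular, for a scalar effect,*
$$\sup_{\mathrm{(O)}\cup\mathrm{(R)}}\mathsf E(1/\mathrm{BF_S})=1.\tag{7}$$

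So for $k=1$ the statistic $1/\mathrm{BF_S}$ is an e-value, and no larger multiple of it is.

## 3 Properties

In this section $k=1$ unless stated otherwise.

### 3.1 Comparison with other methods

#### 3.1.1 The two-trials rule

The Bayes factor version of the two-trials rule reports $\max\{\mathrm{minBF}_o,\mathrm{minBF}_r\}$ when the signs agree. Take independent studies with $\theta_o=0$ and $\theta_r\to\infty$. On $\{z_o>0\}$ the reported value tends to $\mathrm{minBF}_o$. By Fatou's lemma its expected reciprocal diverges, so no rescaling by a constant gives it property (7).

#### 3.1.2 The replication Bayes factor

The reciprocal of $\mathrm{BF_R}$ is an e-value under (R) but not under (O). For independent studies with $\theta_o=0$, its expectation is $\exp(c^2\theta_r^2/\Sigma)$. The two Bayes factors are nonetheless ordered, except when the evidence is very weak.

**Result 4** (Appendix E). *In every dimension, $\mathrm{BF_S}\le2^{-k}$ implies $\mathrm{BF_S}\ge\mathrm{BF_R}$.*

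#### 3.1.3 The sceptical $p$-value

When the signs agree, the sceptical $p$-value of Held (2020a) is $1-\Phi(z_{\mathrm S})$. Here $z_{\mathrm S}^2$ is the root in $(0,\min\{z_o^2,z_r^2\})$ of
$$(z_o^2/z_{\mathrm S}^2-1)(z_r^2/z_{\mathrm S}^2-1)=c,\tag{8}$$
and $z_{\mathrm S}=0$ if $z_oz_r=0$.

For a single study, no Bayes factor falls below $\exp(-z^2/2)$ (Edwards et al., 1963). That argument maximises a likelihood and does not apply to $z_{\mathrm S}$. Its conclusion carries over all the same.

**Result 5** (Appendix F). *For all $z_o$, $z_r$ and $c$,*
$$\mathrm{BF_S}>\exp(-z_{\mathrm S}^2/2).\tag{9}$$
*No continuous lower bound depending only on $z_{\mathrm S}$ is larger at any $z_{\mathrm S}>0$.*

For example, a sceptical $p$-value of 0.025, before any recalibration, never corresponds to a sceptical Bayes factor below $1/6.9$.

### 3.2 Frequentist properties

#### 3.2.1 Partial and conditional type I error rate

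By Markov's inequality, $\Pr(\mathrm{BF_S}\le\gamma)\le3\gamma/4$ under (O). Under (R), inequality (6) gives
$$P_0(\mathrm{BF_S}\le\gamma)\le\gamma\,P_{\mathrm A}(\mathrm{BF_S}\le\gamma).$$
For every original result and every design, the conditional type I error rate is thus at most $\gamma$ times the predictive power.

#### 3.2.2 Global type I error rate

Suppose that both (O) and (R) hold and that $c\ge1$, where $c$ may depend on $z_o$. Result 5 then implies, for $0<\gamma<1$,
$$\Pr(\mathrm{BF_S}\le\gamma)\le2\Phi\left(-\sqrt{8\log(1/\gamma)}\right)\le\gamma^4.\tag{10}$$
For $c=1$ the exponent 4 is exact as $\gamma\to0$ (Appendix F). The two-trials rule has error rate $\gamma^{2+o(1)}$. With equal sample sizes and small $\gamma$, the sceptical Bayes factor at level $\gamma$ is therefore about as stringent, on the log scale, as the two-trials rule at level $\gamma^2$.

#### 3.2.3 Optional stopping

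Suppose that the replication accumulates independent normal observations with mean zero and known variance. Given the original study, $1/\mathrm{BF_R}$ is then a non-negative martingale with mean one. By Ville's (1939) inequality, it ever reaches $1/\gamma$ with probability at most $\gamma$. Result 4 now gives
$$\Pr(\mathrm{BF_S}\le\gamma\text{ at some interim analysis}\mid z_o)\le\gamma\qquad\text{for }\gamma\le1/2 .$$
This holds although the sceptical prior is chosen afresh at every analysis.

## 4 Extension to multivariate effects

Results 1 and 2 have the same form in every dimension. The constant $K_k$ does not, because the likelihood in $g$ becomes more peaked as $k$ grows, and optimising over $g$ then gains more.

**Result 6** (Appendix D). *The statistic $1/\mathrm{BF_S}$ is an e-value for $\mathrm{(O)}\cup\mathrm{(R)}$ if and only if $k\le2$. As $k\to\infty$,*
$$K_k\sim\log(1+g^*)\sqrt{k/(4\pi)}\approx0.499\sqrt k .$$
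*For $k\ge9$ the property fails even for independent normal studies, at every fixed $c$.*

Dividing by the worst-case expectation restores validity, a device studied for ordinary Bayes factors by Dickhaus (2024). By Result 3, the smallest valid constant multiple of $\mathrm{BF_S}$ is exactly
$$\max\{1,K_k\}\cdot\mathrm{BF_S}.$$
Using $I_k(4.87)$ in place of $K_k$ gives a conservative version in closed form.

## 5 Application

We use the values that Pawel and Held (2022) report for the 21 study pairs of the Social Sciences Replication Project (Camerer et al., 2018). Table 2 compares four of them with the bound (9). We recovered $z_{\mathrm S}$ from the rounded recalibrated sceptical $p$-value $\tilde p_{\mathrm S}=1-\Phi(\sqrt\varphi\,z_{\mathrm S})$, where $\varphi$ is the golden ratio. The bound is close when the incompatibility statistic $Q=(z_r-\sqrt c\,z_o)^2/(1+c)$ is small.

| Original study | $Q$ | $\tilde p_{\mathrm S}$ | Bound (9) | $\mathrm{BF_S}$ |
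|---|---|---|---|---|
| Gneezy et al. | 0.22 | 0.004 | 1/9 | 1/6.9 |
| Morewedge et al. | 0.30 | 0.011 | 1/5 | 1/3.9 |
| Balafoutas and Sutter | 1.02 | 0.04 | 1/2.6 | 1/1.6 |
| Janssen et al. | 3.51 | 0.003 | 1/10 | 1/1.6 |

*Table 2: Sceptical Bayes factors and their approximate lower bounds.*

Result 3 also permits an analysis of the whole project. Given $n$ e-values, select the $j$ largest, where $j$ is the largest integer for which the $j$th largest is at least $n/(qj)$. This controls the false discovery rate at $q$ under arbitrary dependence (Wang and Ramdas, 2022).

The largest values of $1/\mathrm{BF_S}$ are above 1000, 78, 45 and 8.5. At $q=0.05$ the procedure selects Hauser et al., and at $q=0.2$ it adds Aviezer et al. and Wilson et al. The original studies were chosen for being significant, so the guarantee here refers to null replication effects, as in (R).

## 6 Discussion

The sceptical Bayes factor fits its prior to the data, but for scalar effects its expected evidence under the null is no larger than that of a Bayes factor specified in advance. The two studies contribute in different ways. If the original study is null, the need to convince the sceptic confines the search to a bounded range of priors. If the replication is null, the sceptic predicts successful outcomes at least as well as the null hypothesis does, on average, and this compensates for the search.

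The results have limitations. First, they assume normal estimates, known and proportional covariances, and the untruncated advocacy prior. They do not cover the exact $t$ and binomial versions of the method. Second, class (O) describes an original study before any selection. Conditional on publication, only the protection under (R) remains. Third, the failure for $3\le k\le8$ uses a replication that depends on the original result. We have not determined whether the e-value property holds in these dimensions for independent normal studies.

Within these limits, scalar and bivariate sceptical Bayes factors can be entered unchanged into procedures for e-values. In higher dimensions we recommend the correction of Section 4.

# Appendices

## A Two elementary inequalities

For all $g>0$ and $L>0$,
$$g-\log(1+g)>1.299\log g,\tag{11}$$
$$(1-e^{-L})(1+1/L)<1.299.\tag{12}$$

The difference of the two sides of (11) is convex. It is smallest where $g^2=1.299(1+g)$, that is, at $g=1.96131\ldots$, and its value there is $0.00065\ldots>0$.

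The derivative of the left side of (12) has the sign of $1+L+L^2-e^L$. Since $(e^L-1-L)/L^2$ increases from $1/2$ to $\infty$, the sign changes once, from positive to negative, at some $L_0$. We have $L_0>1.79$ because $e^{1.79}<5.99<1+1.79+1.79^2$. The maximum is therefore
$$1+\frac{L_0}{1+L_0+L_0^2}<1+\frac{1.79}{5.9941}<1.299 .$$

For $0<g\le s-1$ it follows that
$$a(g)\ge g-\log(1+g)>\max\{0,\log g\}\ge\log\frac{1+cg}{1+c}.\tag{13}$$

## B Sceptics who can be convinced

Fix $0<g\le s-1$. If $g\le1$, then $b(g)\to\infty$ along $z_r=tz_o$ as $t\to\infty$, so this sceptic can be convinced.

If $g>1$, completing the square in (2) gives
$$\max_{z_r}b(g)=\log\frac{1+cg}{1+c}+\frac{s}{g-1}.$$
This increases strictly in $c$, with limit $\log g+s/(g-1)$. The sceptic can therefore be convinced if and only if
$$\log(g^2+g)>s\,\frac{g^2-2g-1}{g^2-1}.$$
The condition always holds for $g\le1+\sqrt2$, and otherwise it reads $s<\psi(g)$. In all cases, a sceptic who can be convinced can also be convinced with $b(g)>a(g)$.

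For $g>1+\sqrt2$, the difference $\psi(g)-(1+g)$ has the sign of
$$D(g)=\log(g^2+g)-(g-1)+\frac2{g-1}.$$
This function is strictly decreasing, because $1/g+1/(g+1)<1$. Moreover $D(4.86)=0.007\ldots$ and $D(4.87)=-0.0002\ldots$, which locates the unique root $g^*$. A convinced sceptic with $g>1+\sqrt2$ has $1+g\le s<\psi(g)$, and hence $g<g^*$.

On $(1+\sqrt2,g^*]$, the inequality $D\ge0$ gives $g^2-2g-1<g\log(g^2+g)$. Consequently
$$(\log\psi)'=\frac{2g+1}{(g^2+g)\log(g^2+g)}-\frac{2(g^2+1)}{(g^2-1)(g^2-2g-1)}<\frac{2}{g\log(g^2+g)}-\frac2{g^2-2g-1}<0 .$$
Clearly $\psi\to\infty$ at the left endpoint. Thus every $g\in(0,\bar g(s))$ can be convinced and no $g>\bar g(s)$ can. This proves Result 1. ∎

## C Calibration under a null replication

Fix $c$ and $z_o$, and assume $s>1$, as otherwise both sides of (6) vanish. For $0<g\le s-1$ define the closed sets
$$R_g=\{z_r:b(g)\ge a(g)\},\qquad S_g=\bigcup_{g\le g'\le s-1}R_{g'}=\{G\ge g\}.$$
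The main task is to show that
$$\frac{\partial}{\partial t}P_t(S_g)\ge0\qquad\text{for }0\le t\le g.\tag{14}$$

*Step 1: the shape of $S_g$ along a ray.* Fix a unit vector $\omega$ and write $z_r=\sqrt k\,\rho\,\omega$ with $\rho>0$. For $g\le g'\le s-1$,
$$b(g')-a(g')=-\alpha\rho^2+\beta\rho-\delta,$$
where $\beta$ does not depend on $\rho$ and
$$\alpha=\frac{c(g'-1)}{(1+c)(1+cg')},\qquad \delta=\frac{cs}{1+c}+a(g')-\log\frac{1+cg'}{1+c}.$$
By (13), $\delta>cs/(1+c)$.

If $g'\le1$, the polynomial is convex and negative at zero. The ray then meets $R_{g'}$ in a half-line or not at all. If $g'>1$, the ray either misses $R_{g'}$ or meets it in an interval $[\rho_1,\rho_2]$ with
$$\rho_1\rho_2=\frac\delta\alpha>\frac{s\,(1+cg')}{g'-1}>1+cg'\ge1+ct .$$

Change to the coordinate $u=\rho^2/(1+ct)$. Each non-empty intersection is then an interval with endpoints $0<u_1\le u_2\le\infty$ satisfying $u_1u_2>1$. Their union $U_\omega$, which is the part of the ray lying in $S_g$, therefore has the property
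$$u\in U_\omega\ \text{and}\ u<1\quad\Longrightarrow\quad[u,1/u]\subset U_\omega.\tag{15}$$

*Step 2: proof of (14).* Under $P_t$, the direction $\omega$ is uniform and independent of $u$, and $u$ has density $h_k$. Also
$$\frac{\partial}{\partial t}\log f_t=\frac{ck\,(u-1)}{2(1+ct)},\qquad \kappa_k'(u)=-\frac k2(u-1)h_k(u).$$
Differentiating under the integral sign gives
$$\frac{\partial}{\partial t}P_t(S_g)=\frac{c}{1+ct}\,\mathsf E_\omega\int_{U_\omega}\{-\kappa_k'(u)\}\,du .$$
The integrand is non-negative for $u\ge1$, so only rays with $u_0=\inf U_\omega<1$ need attention. By (15), such a $U_\omega$ contains $(u_0,1/u_0)$, and its other points, apart from $u_0$, exceed one. The inner integral is thus at least
$$\kappa_k(u_0)-\kappa_k(1/u_0),$$
read as zero if $u_0=0$. This is non-negative because $1/u-u\ge2\log(1/u)$ for $0<u\le1$. Hence (14) holds.

*Step 3: integration over sceptics.* We may assume $\gamma\ge\mathrm{minBF}_o$, since otherwise $T=\{\mathrm{BF_S}\le\gamma\}$ is empty. Put $A_t=e^{ka(t)/2}$ and let $g_\gamma\in[0,s-1]$ solve $A_{g_\gamma}=1/\gamma$.

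On $T$ the sceptic $G$ is convinced, so $f_{\mathrm A}\ge A_Gf_G$. Since $1/\mathrm{BF_S}=A_G$,
$$P_{\mathrm A}(T)-\int_T\frac{dP_0}{\mathrm{BF_S}}\ \ge\ \int_TA_G(f_G-f_0)\,dz_r=\int_T\int_0^G\frac{\partial}{\partial t}\{A_t(f_t-f_0)\}\,dt\,dz_r .$$
The integrand is absolutely integrable on $[0,s-1]\times\mathbb R^k$. For $t>0$ put $V_t=T\cap\{G\ge t\}=S_{\max\{t,g_\gamma\}}$. By Fubini's theorem the last expression equals
$$\int_0^{s-1}\left[A_t'\,\{P_t(V_t)-P_0(V_t)\}+A_t\int_{V_t}\frac{\partial f_t}{\partial t}\,dz_r\right]dt .$$
We have $A_t'\ge0$, and (14) with $g=\max\{t,g_\gamma\}$ shows that both terms are non-negative. This proves Result 2. ∎

## D Worst-case expectations

*Sharpness under (R).* Fix $z_r$, and let $c\to0$ and $\sqrt c\,z_o\to\mu$. Suppose that $\lambda=\mu^\top z_r-\|\mu\|^2/2>0$. Then $s\to\infty$, and $kb(g)/2\to\lambda$ uniformly on $[0,g^*]$.

For $0<\lambda'<\lambda$, the solution $g\in(0,s-1]$ of $ka(g)/2=\lambda'$ eventually exists and tends to zero, so it is eventually convinced. Conversely, $a(G)\le b(G)$ and $G<g^*$. Hence
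$$\mathrm{BF_S}\to e^{-\lambda}.\tag{16}$$

Now take $z_o=\mu/\sqrt c+\xi$, with $\mu\ne0$ and with $\xi$ and $z_r$ independent standard normal vectors. Fatou's lemma gives
$$\liminf_{c\to0}\mathsf E(1/\mathrm{BF_S})\ge\mathsf E\left(e^\lambda1_{\{\lambda>0\}}\right)=\Phi(\|\mu\|/2),$$
which tends to one as $\|\mu\|\to\infty$.

*Sharpness under (O).* Fix $\varepsilon\in(0,1)$ and put $g=(1-\varepsilon)\bar g(s)$ when $s>1$. By Appendix B, the pairs $(c,z_r)$ with $b(g)>a(g)$ form a non-empty open set. Choosing the first such pair from a fixed dense sequence defines a measurable function of $z_o$ for which $G\ge(1-\varepsilon)\bar g(s)$. By monotone convergence, the expectation approaches $K_k$ as $\varepsilon\downarrow0$. Together with (4) and (6), this proves Result 3.

*The critical dimension.* We already know that $K_1<1$. Since $\psi(4)<6.42$, we have $\bar g(s)\le4$ for $s\ge6.42$. Using $\kappa_2\le e^{-1}$ for smaller $s$ yields
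$$K_2\le e^{-1}\log6.42+e^{-6.42/5}<0.97 .$$

For a lower bound, note that $\bar g(s)=s-1$ up to $s=5.86$. Since $\psi(3)>9.9$, we have $\bar g\ge3$ on $[5.86,9.9]$, and $\bar g>2.3$ thereafter. Thus
$$K_k\ge\kappa_k(1)\log5.86+\Pr(1.465<\chi^2_k/k<2.475)+\Pr(\chi^2_k/k>3).$$

* For $k=3$ the three terms exceed $0.817$, $0.162$ and $0.029$, so $K_3>1$.
* For $k=4$ the first two terms exceed $0.95$ and $0.16$, so $K_4>1$.
* For $k\ge5$ the first term alone exceeds one. Indeed $\kappa_5(1)>0.61$, and $\kappa_k(1)$ increases in $k$ because $\log x>\Gamma'(x)/\Gamma(x)$.

By (3) to (5), $K_k-\kappa_k(1)\log(1+g^*)$ lies in $[0,1]$. Stirling's formula gives $\kappa_k(1)\sim\sqrt{k/(4\pi)}$, and the stated asymptotics follow.

*Independent studies.* Let $\theta_o=0$, fix $c$, and let $\|\theta_r\|\to\infty$. For $g<1$, $b(g)\to\infty$ as $\|z_r\|\to\infty$, so every positive $g<\min\{1,s-1\}$ is eventually convinced. Fatou's lemma gives $\liminf\mathsf E(1/\mathrm{BF_S})\ge I_k(1)$.

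We have $I_9(1)=1.013\ldots$ and $I_{10}(1)=1.048\ldots$, so it remains to show $I_{k+2}(1)>I_k(1)$. The first term of (5) increases in $k$. For the second, let $x=k/2$ and let $\pi_x$ be the gamma density with shape $x+1$ and unit scale, whose mode is $x$. Integration by parts gives
$$\Pr(\chi^2_{k+2}>k+2)-\Pr(\chi^2_k>k)=\pi_x(x)-\int_x^{x+1}\pi_x(y)\,dy>0 .$$
This proves Result 6. ∎

## E Relation to the replication Bayes factor

Put $g=G$ and $h=cg$. The assumption $\mathrm{BF_S}\le2^{-k}$ means $a(g)\ge\log4$. If $f_g(z_r)\ge f_0(z_r)$, then $\mathrm{BF_R}\le f_g(z_r)/f_{\mathrm A}(z_r)\le\mathrm{BF_S}$, as claimed.

Otherwise $w<(1+h)\log(1+h)/h$. By (2) and the concavity of the logarithm,
$$a(g)\le b(g)<1+\frac1h\int_0^h\log(1+x)\,dx-\log(1+c)\le1+\log\frac{1+cg/2}{1+c}\le1+\log\max\{1,g/2\}.$$
Since $a(g)\ge\log4$, this forces $g>8/e>2.9$. By (13) it also forces
$$g-\log(1+g)-1-\log(g/2)<0 .$$
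But the left side increases for $g\ge2$ and exceeds $0.16$ at $g=2.9$. This contradiction proves Result 4. ∎

## F Relation to the sceptical $p$-value

Here $s=z_o^2$ and $w=z_r^2$, and we may assume $\mathrm{BF_S}<\infty$. Put
$$g=G,\qquad L=\log(1+g),\qquad \ell=a(g)\in(0,s),\qquad \tilde g=\frac{\ell}{s-\ell}.$$
We must show $\ell<z_{\mathrm S}^2$. The left side of (8) decreases in $z_{\mathrm S}^2$ on $(0,\min\{s,w\})$. It therefore suffices to show $(s/\ell-1)(w/\ell-1)>c$, which is equivalent to $w>\ell(1+c\tilde g)$.

From $s\tilde g/(1+\tilde g)=\ell=sg/(1+g)-L$ and $s\ge1+g$ we obtain
$$\ell(g-\tilde g)=\tilde g(1+g)L,\qquad \tilde g\ge\frac{g-L}{1+L}.$$
Dropping the last term of (2) in the inequality $b(g)\ge\ell$ then gives
$$w-\ell(1+c\tilde g)\ \ge\ c\,\tilde g(1+g)L-(1+cg)\log\frac{1+cg}{1+c}.$$
The right side is positive if $g\le1$. If $g>1$, convexity of $x\log x$ bounds the subtracted term by $cg\log g$. On the other hand, (11) and (12) give
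$$\tilde g(1+g)L\ \ge\ \frac{g\,(g-L)}{(1-e^{-L})(1+1/L)}\ >\ g\log g .$$
This proves (9).

For sharpness, fix $z_r\ne0$, put $z_o=z_r/\sqrt c$ and let $c\to0$. Then $z_{\mathrm S}^2\to z_r^2$ by (8), while $\mathrm{BF_S}\to\exp(-z_r^2/2)$ by (16). This proves Result 5.

To obtain (10), note that the root of (8) decreases in $c$. For $c\ge1$ it is thus at most $z_o^2z_r^2/(z_o^2+z_r^2)$. For independent standard normal $z_o$ and $z_r$, this quantity is distributed as $\chi^2_1/4$ (Held, 2020b; Micheloud et al., 2023, Section 2.3). Now (10) follows from (9) and the bound $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

Finally, let $c=1$ and $g=1-\varepsilon$ with $0<\varepsilon<1$. As $z\to\infty$, the event $\{z_o,z_r\in[z,z+1]\}$ has probability $\exp\{-z^2+O(z)\}$. Uniformly on this event,
$$a(g)=\frac{1-\varepsilon}{2-\varepsilon}\,z^2+O(z),\qquad b(g)=\frac{z^2}{2-\varepsilon}+O(z),$$
so $g$ is convinced for large $z$. Hence
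$$\limsup_{\gamma\to0}\frac{\log\Pr(\mathrm{BF_S}\le\gamma)}{\log\gamma}\le\frac{2(2-\varepsilon)}{1-\varepsilon}.$$
Letting $\varepsilon\downarrow0$ shows that the exponent 4 in (10) is exact. ∎
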